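# A Short Convergence Proof for Accelerated Primal-Dual Algorithms with Non-Bilinear Coupling Term

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Zhu, Liu, and Tran-Dinh that a single-loop primal-dual method solves non-bilinear convex-concave saddle-point problems at the rate $O(1/k)$ on its last primal iterate. The existing proof introduces a slack variable and studies the curvature of a non-convex augmented Lagrangian. We need neither. A vector that the algorithm already stores is the slope of a tangent plane to the ordinary Lagrangian. This reduces the analysis of an iteration to the usual proximal-gradient inequality and three elementary estimates of one inner product. The same computation gives the five companion theorems, including the $O(1/k^2)$ rates under strong convexity. The algorithms and step-sizes are unchanged, and our constants are no larger than the original ones.

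**Keywords** Saddle-point problems · non-bilinear coupling · primal-dual algorithms · last-iterate rates

**Mathematics Subject Classification** 90C25 · 90C47

## 1 Introduction

This paper simplifies the convergence analysis of two primal-dual algorithms of Zhu, Liu, and Tran-Dinh [12] for the problem

$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^m}\big\{\mathcal L(x,y):=F(x)+\langle g(x),y\rangle-H^*(y)\big\}.\tag{SP}$$

Here $F=f+h$ and $H$ are convex, $f$ is smooth, $H^*$ is the conjugate of $H$, and $g:\mathbb R^p\to\mathbb R^m$ may be nonlinear. The associated primal and dual problems are

$$\mathcal P^\star:=\min_x\big\{\mathcal P(x):=\sup_y\mathcal L(x,y)=F(x)+H(g(x))\big\},\tag{P}$$

$$\mathcal D^\star:=\max_y\big\{\mathcal D(y):=\inf_x\mathcal L(x,y)\big\}.\tag{D}$$

The central result of [12] is its Theorem 2. It bounds the primal residual, the dual residual, and the duality gaps by $O(1/k)$ at the *last* primal iterate and the averaged dual iterate. Such a rate is called semi-ergodic. We call this result the main theorem. Five companion theorems treat other parameter rules and the strongly convex case.

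**Limitation of existing proofs.** The argument in [12] has three layers.

- Problem (P) is rewritten with the non-convex constraint $g(x)+s=0$, so the estimates involve a third variable, which is eliminated at the end.
- A two-sided curvature estimate for the non-convex augmented term is proved and converted into a descent inequality in $(x,s)$ [12, Lemmas 1 and 5].
- Changing the multiplier and the penalty parameter in that inequality produces five groups of remainder terms, which are estimated separately [12, Appendix B.1].

The revised version [13] retains the auxiliary variable and the curvature estimate. We know of no proof that avoids them.

**Our approach.** The primal update is an ordinary proximal-gradient step on the *convex* function $\mathcal L(\cdot,y^{k+1})$. The dual update supplies an affine majorant $\ell_k$ of the *concave* function $\mathcal L(x^k,\cdot)$. Since $\ell_k$ is affine, passing from the multiplier $y^{k+1}$ to an arbitrary $y$ costs exactly one inner product, and this inner product telescopes.

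**Our contributions.**

(a) We prove the main theorem without the three layers above. The whole proof consists of Subsections 2.3 and 2.4 and Appendices A, B.1, and B.3. It uses only textbook convex analysis.

(b) We derive the five companion theorems from the same estimate. Three lemmas replace the eleven in [12]. Our theorems carry the same numbers as in [12]; see Table 1.

(c) We improve some constants (Remarks 2 and 3). We also state explicitly two conditions that the proofs in [12] use implicitly (Remarks 1 and 3).

**Table 1** The six theorems and their proofs.

| Type of rate | Algorithm 1, $O(1/k)$ | Algorithm 2, $O(1/k^2)$ |
|---|---|---|
| Ergodic | Theorem 1 (B.2) | Theorem 4 (C.2) |
| Semi-ergodic | **Theorem 2** (B.3) | Theorem 5 (C.3) |
| Non-ergodic, with a $\liminf$ refinement | Theorem 3 (B.4) | Theorem 6 (C.3) |

**Comparison.** Along the iterates, our quantity $U_k$ has the same value as the augmented Lagrangian of [12]. The difference lies in how it is estimated. We never treat it as a function of $(x,s)$, so its gradient and curvature play no role. The bounds on the multipliers follow ideas of [12], and we prove them again in full.

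**Paper structure.** Section 2 collects the assumptions and tools. Sections 3 and 4 state the results for the two algorithms. Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendices.

## 2 Assumptions and Mathematical Tools

### 2.1 Basic notation and proximal facts

Norms are Euclidean. For a proper, closed, convex function $\psi$ and $t>0$, let $\operatorname{prox}_{t\psi}(z)$ be the minimizer of $\psi+\frac1{2t}\|\cdot-z\|^2$. If $\psi$ is $\mu$-strongly convex with $\mu\ge0$, this objective is $(\mu+1/t)$-strongly convex. Hence $z^+:=\operatorname{prox}_{t\psi}(z)$ satisfies, for all $u$,

$$\psi(z^+)+\tfrac1{2t}\|z^+-z\|^2\le\psi(u)+\tfrac1{2t}\|z-u\|^2-\tfrac{1+t\mu}{2t}\|z^+-u\|^2.\tag{1}$$

The proximal operator is nonexpansive and fixes every minimizer $v$ of $\psi$, so

$$\|\operatorname{prox}_{t\psi}(z)\|\le\|z\|+2\|v\|.\tag{2}$$

We also use Moreau's identity $\operatorname{prox}_{\rho H^*}(\rho z)=\rho z-\rho\operatorname{prox}_{H/\rho}(z)$.

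### 2.2 Standing assumptions

Assumptions 1 and 2 are in force throughout. We write $\hat x^k$ for the points at which the algorithms evaluate the Jacobian $g'$.

**Assumption 1** There is $(x^\star,y^\star)\in\operatorname{dom}F\times\operatorname{dom}H^*$ with $\mathcal L(x^\star,y)\le\mathcal L(x^\star,y^\star)\le\mathcal L(x,y^\star)$ for all $x,y$. Thus $\mathcal P^\star=\mathcal D^\star=\mathcal L(x^\star,y^\star)$.

**Assumption 2** The functions $h$ and $H$ are proper, closed, and convex, and $f:\mathbb R^p\to\mathbb R$ is convex with $L_f$-Lipschitz gradient. On a convex set $\Omega$ containing $\operatorname{dom}F$ and the points $\hat x^k$:

(a) $g$ is differentiable and $M_g$-Lipschitz;

(b) for each $y\in\operatorname{dom}H^*$, the function $\langle g(\cdot),y\rangle$ is convex with $L_g\|y\|$-Lipschitz gradient.

The last-iterate theorems need one more assumption.

**Assumption 3** There exists $y_\circ\in\partial H(0)$, and $\|g\|\le B_g$ on $\Omega$ with $L_gB_g<\infty$. We set $0\cdot\infty:=0$, so an affine $g$ need not be bounded.

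**Remark 1 (The set $\Omega$)** In [12], the constants of $g$ are stated on $\operatorname{dom}\mathcal P$ or $\operatorname{dom}F$, but they are also applied at $\hat x^k$; see the proof of Lemma 5 and Appendix B.4 there. The set $\Omega$ records this use. If $x^0\in\operatorname{dom}F$, one can take $\Omega=2\operatorname{dom}F-\operatorname{dom}F$ in Theorems 2 and 3, and $\Omega=\operatorname{dom}F$ in the other four.

The main theorem fails if $g$ is controlled only on these domains. Let $f(x)=-x$ with $L_f=1$, let $h$ be the indicator of $(-\infty,0]$, and let $H(z)=\max\{z,0\}$ and $g(x)=N\max\{x,0\}^2$ with $N\ge3$. On $\operatorname{dom}\mathcal P=\operatorname{dom}F$ we have $M_g=B_g=0$. With $y^0=y_\circ=s_\circ=0$ and $\rho_0=1$, the rule of Theorem 2 would give $\beta_k=1$. From $x^0=-2$ we get $x^1=-1$, $x^2=0$, $\hat x^2=1/3$, and $y^3=1$. Then $\mathcal P(x^3)-\mathcal P^\star=(2N-4)/3$, whereas the asserted bound does not depend on $N$.

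### 2.3 Gap function and convergence criteria

Let $\mathcal G_{\mathcal X\times\mathcal Y}(\bar x,\bar y):=\sup_{(x,y)\in\mathcal X\times\mathcal Y}\{\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\}$. For an initial point $(x^0,y^0)$ and initial step-sizes $\beta_0,\eta_0>0$, put

$$\mathcal R_0^2(x,y):=\tfrac1{\beta_0}\|x^0-x\|^2+\tfrac1{\eta_0}\|y^0-y\|^2,\qquad R_\star:=\mathcal R_0(x^\star,y^\star).$$

We will produce pairs $(\bar x,\bar y)\in\operatorname{dom}F\times\operatorname{dom}H^*$ such that

$$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le\varepsilon\,\mathcal R_0^2(x,y)\qquad\forall(x,y)\in\operatorname{dom}F\times\operatorname{dom}H^*.\tag{3}$$

Let $M_H,M_{F^*}\in[0,\infty]$ be the global Lipschitz constants of $H$ and $F^*$. Then $\|y\|\le M_H$ on $\operatorname{dom}H^*$ and $\|x\|\le M_{F^*}$ on $\operatorname{dom}F$ [6, Corollary 13.3.3]. Therefore (3) implies

$$\begin{aligned}
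\mathcal G_{\mathcal X\times\mathcal Y}(\bar x,\bar y)&\le\varepsilon\sup_{\mathcal X\times\mathcal Y}\mathcal R_0^2,\\
\mathcal P(\bar x)-\mathcal P^\star&\le\varepsilon\Big[\tfrac{\|x^0-x^\star\|^2}{\beta_0}+\tfrac{(\|y^0\|+M_H)^2}{\eta_0}\Big],\\
\mathcal D^\star-\mathcal D(\bar y)&\le\varepsilon\Big[\tfrac{(\|x^0\|+M_{F^*})^2}{\beta_0}+\tfrac{\|y^0-y^\star\|^2}{\eta_0}\Big],\\
\mathcal P(\bar x)-\mathcal D(\bar y)&\le\varepsilon\Big[\tfrac{(\|x^0\|+M_{F^*})^2}{\beta_0}+\tfrac{(\|y^0\|+M_H)^2}{\eta_0}\Big].
\end{aligned}\tag{4}$$

For the first and last lines, take the supremum over $(x,y)$. For the second, set $x=x^\star$, use $\mathcal L(x^\star,\bar y)\le\mathcal P^\star$, and take the supremum over $y$. The third is symmetric. These are the four bounds of [12], where the last one has an additional term $\varepsilon R_\star^2$.

### 2.4 The dual step and its tangent plane

Both algorithms use parameters $\gamma\in(0,1)$, $\rho_k,\beta_k>0$, $\eta_k:=(1-\gamma)\rho_k$, and $\tau_k\in(0,1]$ with $\tau_0=1$, together with closed convex sets $\mathcal B_k\subseteq\mathbb R^m$. We set $\rho_{-1}:=\rho_0$ and omit any term multiplied by $1-\tau_0$.

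Starting from $\hat x^0:=x^0$, $\tilde y^0:=y^0$, and $\Theta_0:=0$, iteration $k$ is

$$\left\{\begin{aligned}
&y^{k+1}:=\operatorname{prox}_{\rho_kH^*}\big(\tilde y^k+\rho_kg(\hat x^k)\big),\\
&\text{compute }x^{k+1}\in\operatorname{dom}F\text{ and }\hat x^{k+1}\text{ using }d^k:=\nabla f(\hat x^k)+g'(\hat x^k)^\top y^{k+1},\\
&\Theta_{k+1}:=g(x^{k+1})-g(\hat x^k)+\tfrac1{\rho_k}(y^{k+1}-\tilde y^k),\\
&\tilde y^{k+1}:=\operatorname{proj}_{\mathcal B_k}\big(\tilde y^k+\eta_k[\Theta_{k+1}-(1-\tau_k)\Theta_k]\big).
\end{aligned}\right.\tag{5}$$

The algorithms differ only in the second line.

The optimality condition of the first line says that $g(x^{k+1})-\Theta_{k+1}\in\partial H^*(y^{k+1})$. In other words, $\Theta_k$ is a supergradient of $\mathcal L(x^k,\cdot)$ at $y^k$:

$$\boxed{\ \mathcal L(x^k,y)\le\ell_k(y):=\mathcal L(x^k,y^k)+\langle\Theta_k,y-y^k\rangle\qquad\forall y\in\mathbb R^m,\ k\ge1.\ }\tag{6}$$

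When $L_g>0$, the admissible primal step-size depends on $\|y^{k+1}\|$. The next lemma bounds this norm.

**Lemma 1** *Under Assumption 3, we have $\|y^{k+1}\|\le2\|y_\circ\|+\rho_kZ$ in each of the following cases.*

*(a) $\mathcal B_j\equiv\mathbb R^m$, $(1-\tau_j)\rho_j=\rho_{j-1}$ for all $j\ge1$, there exists $s_\circ\in-\partial H^*(0)$, and*

$$Z:=\tfrac1\gamma\Big[\tfrac{\|y^0\|}{\rho_0}+(2-\gamma)B_g+2(1-\gamma)\|s_\circ\|\Big].\tag{7}$$

*(b) $\|\tilde y^k\|\le\rho_kR_y$ and $Z:=R_y+B_g$.*

*Proof* See Appendix A. □

## 3 The First Algorithm: General Convex-Concave Case

### 3.1 The algorithm

**Algorithm 1** ([12]) Run (5) with the primal step

$$x^{k+1}:=\operatorname{prox}_{\beta_kh}(\hat x^k-\beta_kd^k),\qquad\hat x^{k+1}:=x^{k+1}+\tfrac{\tau_{k+1}(1-\tau_k)}{\tau_k}(x^{k+1}-x^k).$$

Define $\tilde x^k$ by the first identity below, so that $\tilde x^0=x^0$. The extrapolation rule then gives the second:

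$$\hat x^k=(1-\tau_k)x^k+\tau_k\tilde x^k,\qquad x^{k+1}=(1-\tau_k)x^k+\tau_k\tilde x^{k+1}.\tag{8}$$

### 3.2 Convergence rate analysis

Put $\omega_k:=\rho_k\tau_k^2/\beta_k$. For a fixed pair $(x,y)$, let

$$U_k:=\ell_k(y)+\tfrac{\rho_{k-1}}2\|\Theta_k\|^2,\qquad V_k:=\tfrac{\omega_k}2\|\tilde x^k-x\|^2+\tfrac1{2(1-\gamma)}\|\tilde y^k-y\|^2.$$

Then $U_k\ge\mathcal L(x^k,y)$ for $k\ge1$ by (6), and $V_0=\frac{\rho_0}2\mathcal R_0^2(x,y)$.

**Lemma 2** *Suppose that iteration $k$ of Algorithm 1 satisfies*

- **(C1)** $\ 1/\beta_k\ge L_f+L_g\|y^{k+1}\|+\rho_kM_g^2/\gamma$,
- **(C2)** $\ \omega_{k+1}\le\omega_k$,
- **(C3)** $\ (1-\tau_k)\rho_k\le\rho_{k-1}$.

*Then, for all $x\in\operatorname{dom}F$ and $y\in\mathcal B_k$,*

$$\rho_kU_{k+1}+V_{k+1}\le(1-\tau_k)\rho_kU_k+V_k+\tau_k\rho_k\,\mathcal L(x,y^{k+1}).\tag{9}$$

*Proof* See Appendix B.1. □

#### 3.2.1 The $O(1/k)$ ergodic rate

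**Theorem 1** *Run Algorithm 1 with $\tau_k\equiv1$, $\rho_k\equiv\rho_0$, $\mathcal B_k\equiv\mathbb R^m$, and $1/\beta_k\equiv L_f+\rho_0(C+M_g^2/\gamma)$, where $C$ satisfies*

$$L_g\big[\|y^\star\|+(\sqrt{\eta_0}+\rho_0\sqrt{\beta_0}M_g)R_\star\big]\le\rho_0C.\tag{10}$$

*Then, for $k\ge1$, the pair $\frac1k\sum_{j=1}^k(x^j,y^j)$ satisfies (3) and (4) with $\varepsilon=\frac1{2k}$.*

*Proof* See Appendix B.2. □

#### 3.2.2 The $O(1/k)$ semi-ergodic rate

**Theorem 2 (Main theorem)** *Let Assumption 3 hold, let $s_\circ\in-\partial H^*(0)$, and define $Z$ by (7). For any $\rho_0>0$ and $\gamma\in(0,1)$, run Algorithm 1 with $\tau_k:=\frac1{k+1}$, $\mathcal B_k\equiv\mathbb R^m$, and*

$$\rho_k:=\frac{\rho_0}{\tau_k},\qquad\frac1{\beta_k}:=L_f+2L_g\|y_\circ\|+\rho_k\Big(L_gZ+\frac{M_g^2}\gamma\Big).\tag{11}$$

*Let $\bar y^k:=\frac1k\sum_{j=1}^ky^j$. Then, for $k\ge1$,*

$$\mathcal L(x^k,y)-\mathcal L(x,\bar y^k)\le\frac{\mathcal R_0^2(x,y)}{2k}\qquad\forall(x,y)\in\operatorname{dom}F\times\operatorname{dom}H^*.$$

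*Consequently, $(x^k,\bar y^k)$ satisfies all four bounds (4) with $\varepsilon=\frac1{2k}$.*

*Proof* See Appendix B.3. □

**Remark 2** In the conclusions of Theorem 2, the denominator $\eta_0=(1-\gamma)\rho_0$ can be replaced by $(2-\gamma)\rho_0$. For $\gamma=\frac12$, this divides the dual term by three. The argument is at the end of Appendix B.3.

#### 3.2.3 The refined non-ergodic rate

**Theorem 3** *Let Assumption 3 hold, and let $M_H<\infty$, $c>1$, and $\rho_0R_y\ge\max\{\|y^\star\|,\|y^0\|\}$. Run Algorithm 1 with $\tau_k:=\frac c{k+c}$, $\mathcal B_k:=\{y:\|y\|\le\rho_kR_y\}$, and (11) with $Z:=R_y+B_g$. Then, with $q=1$,*

$$\begin{gathered}
\mathcal P(x^k)-\mathcal P^\star\le\Big(\frac c{k+c-1}\Big)^q\Big[\frac{R_\star^2}2+\frac{(M_H+\|y^\star\|)R_\star}{\sqrt{\rho_0}}\Big]\qquad(k\ge1),\\
\liminf_{k\to\infty}\ k^q\sqrt{\log k}\,\big[\mathcal P(x^k)-\mathcal P^\star\big]=0.
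\end{gathered}\tag{12}$$

*Proof* See Appendix B.4. □

**Remark 3** The constant in (12) is that of [12] with the nonnegative term involving $\mathcal P(x^0)-\mathcal P^\star$ deleted. The condition $\|y^0\|\le\rho_0R_y$ is not listed in [12], but it is used there at the start of Appendix B.5. We need it only in iteration $0$, and only if $L_g>0$. Without it, our proof started at $k=1$ still gives both rates in (12), with a different constant. The same comments apply to Theorem 6.

## 4 The Second Algorithm: Strongly Convex-Concave Case

In this section, $h$ is $\mu_h$-strongly convex with $\mu_h>0$.

### 4.1 The algorithm

Fix $\Gamma\in(0,1)$ and $\hat M>0$, and put

$$\alpha_k:=\frac1{L_f+\rho_k\hat M^2},\qquad C:=(2-\Gamma)\hat M^2-\frac{M_g^2}\gamma.$$

**Algorithm 2** ([12]) Set $\tilde x^0:=x^0$ and run (5) with the primal step

$$\begin{aligned}
\tilde x^{k+1}&:=\operatorname{prox}_{(\beta_k/\tau_k)h}\big(\tilde x^k-\tfrac{\beta_k}{\tau_k}d^k\big),\\
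x^{k+1}&:=\operatorname{prox}_{\alpha_kh}(\hat x^k-\alpha_kd^k),\\
\hat x^{k+1}&:=(1-\tau_{k+1})x^{k+1}+\tau_{k+1}\tilde x^{k+1}.
\end{aligned}$$

### 4.2 Convergence rate analysis

We keep the definitions of $\omega_k$, $U_k$, and $V_k$.

**Lemma 3** *The conclusion of Lemma 2 holds for Algorithm 2 if iteration $k$ satisfies (C3) and*

- **(C1′)** $\ L_g\|y^{k+1}\|\le(1-\Gamma)L_f+\rho_kC$,
- **(C2′)** $\ \omega_{k+1}\le\omega_k+\mu_h\tau_k\rho_k$ *and* $\beta_k\le\Gamma\alpha_k$.

*Proof* See Appendix C.1. □

#### 4.2.1 The $O(1/k^2)$ ergodic rate

**Theorem 4** *Let $\beta_0:=\Gamma\alpha_0$ and assume (10). Run Algorithm 2 with $\tau_k\equiv1$, $\mathcal B_k\equiv\mathbb R^m$, and*

$$\rho_{k+1}:=\rho_k\sqrt{1+\mu_h\beta_k},\qquad\beta_{k+1}:=\beta_k/\sqrt{1+\mu_h\beta_k}.$$

*Then, for $k\ge2$, the pair $\sum_{j<k}\rho_j(x^{j+1},y^{j+1})\big/\sum_{j<k}\rho_j$ satisfies (3) and (4) with*

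$$\varepsilon=\frac1{(\sqrt{1+\mu_h\beta_0}-1)\,k(k-1)}.$$

*Proof* See Appendix C.2. □

#### 4.2.2 The $O(1/k^2)$ semi-ergodic and non-ergodic rates

The last two theorems use Assumption 3 and the rule

$$\rho_k:=\frac{\rho_0}{\tau_k^2},\qquad\beta_k:=\Gamma\alpha_k,\qquad\text{where}\quad2L_g\|y_\circ\|\le(1-\Gamma)L_f\quad\text{and}\quad L_gZ\le C.\tag{13}$$

**Theorem 5** *Let $s_\circ\in-\partial H^*(0)$, define $Z$ by (7), and let $\rho_0\hat M^2\le\frac{\sqrt5-1}2\Gamma\mu_h$. Run Algorithm 2 with (13), $\mathcal B_k\equiv\mathbb R^m$, and $\tau_{k+1}^2=(1-\tau_{k+1})\tau_k^2$. Let $\bar y^{k+1}:=(1-\tau_k)\bar y^k+\tau_ky^{k+1}$. Then, for $k\ge1$, the pair $(x^k,\bar y^k)$ satisfies (3) and (4) with $\varepsilon=\frac2{(k+1)^2}$.*

**Theorem 6** *Let $M_H<\infty$, $c>2$, $\rho_0R_y\ge\max\{\|y^\star\|,\|y^0\|\}$, $Z:=R_y+B_g$, and $\rho_0\hat M^2\le\frac{c^2}{2c+1}\Gamma\mu_h$. Run Algorithm 2 with (13), $\tau_k:=\frac c{k+c}$, and $\mathcal B_k:=\{y:\|y\|\le\rho_{k-1}R_y\}$. Then (12) holds with $q=2$.*

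*Proof* See Appendix C.3 for both theorems. □

## 5 A Brief Overview of Related Work

**Non-bilinear coupling.** The algorithms, parameter rules, and rates above are due to Zhu, Liu, and Tran-Dinh [12, 13]. Our Lemma 1(a) and the induction in Appendix B.2 are condensed forms of their Lemmas 7, 6, and 11 in [12]. Estimating a primal step on the ordinary Lagrangian at the newest multiplier is a familiar device. Hamedani and Aybat [4] use it for ergodic rates. He [5] uses it for last-iterate rates of a different method, which solves a nonlinear subproblem in every iteration. What we add is its combination with the tangent plane (6) for the single-loop algorithms of [12].

**Bilinear coupling.** Criterion (3) is standard; see Chambolle and Pock [3]. For linear $g$, last-iterate rates appear in [8, 9], and the $\liminf$ refinement is due to Tran-Dinh and Zhu [9]. Sabach and Teboulle [7] give a unified treatment of ergodic and non-ergodic rates under linear constraints, which is developed further in [11]. These results do not cover nonlinear $g$.

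**Accelerated gradient methods.** Inequality (1), the comparison point $(1-\tau)x^k+\tau x$, and the treatment of two proximal steps come from the standard analyses of accelerated gradient methods [1, 10]. Obtaining summability from $\tau_k=c/(k+c)$ is an idea found in Chambolle and Dossal [2].

## 6 Conclusions

All six rate theorems of [12] for (SP) follow from the single estimate (9). Its proof needs only the convexity of $\mathcal L$ in $x$, its concavity in $y$, and the Lipschitz bounds. Compared with the bilinear case, the only additional work is to bound the multipliers so that the primal step-size is admissible.

## A Proof of Lemma 1: Bounding the Multipliers

Let $z^k:=\tilde y^k/\rho_k+g(\hat x^k)$, so that $y^{k+1}=\operatorname{prox}_{\rho_kH^*}(\rho_kz^k)$. Since $y_\circ$ minimizes $H^*$, by (2) it suffices to show that $\|z^k\|\le Z$. In case (b) this is immediate.

In case (a), we have $(1-\tau_k)\eta_k=\eta_{k-1}$ for $k\ge1$, so the last line of (5) telescopes to

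$$\tilde y^{k+1}=y^0+\eta_k\Theta_{k+1}.\tag{14}$$

Moreau's identity gives $\Theta_{k+1}=g(x^{k+1})-\operatorname{prox}_{H/\rho_k}(z^k)$, and $-s_\circ$ minimizes $H$. Since $\rho_k$ is nondecreasing, (2) and (14) yield

$$\|z^{k+1}\|\le\tfrac{\|y^0\|}{\rho_0}+(1-\gamma)\big(B_g+\|z^k\|+2\|s_\circ\|\big)+B_g=\gamma Z+(1-\gamma)\|z^k\|.$$

As $\|z^0\|\le\|y^0\|/\rho_0+B_g\le Z$, induction completes the proof. □

## B Proofs for Section 3: General Convex-Concave Case

### B.1 Proof of Lemma 2: One iteration of Algorithm 1

Drop the index $k$ from $\tau_k,\rho_k,\beta_k,\eta_k$, and put

$$e:=g(x^{k+1})-g(\hat x^k),\qquad w:=\Theta_{k+1}-(1-\tau)\Theta_k,$$

$$X:=\tfrac1{2\rho}\big(\omega_k\|\tilde x^k-x\|^2-\omega_{k+1}\|\tilde x^{k+1}-x\|^2\big).$$

*The primal step.* Let $Q$ be the function $\mathcal L(\cdot,y^{k+1})$ with its smooth part $f+\langle g(\cdot),y^{k+1}\rangle$ linearized at $\hat x^k$. Then $x^{k+1}=\operatorname{prox}_{\beta Q}(\hat x^k)$. By Assumption 2, on $\Omega$,

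$$Q\le\mathcal L(\cdot,y^{k+1})\le Q+\tfrac12\big(L_f+L_g\|y^{k+1}\|\big)\|\cdot-\hat x^k\|^2.\tag{15}$$

Apply (1) at $u=(1-\tau)x^k+\tau x$. By (8), (C2), and the convexity of $Q$, we get, with $\kappa:=1/\beta$,

$$Q(x^{k+1})+\tfrac\kappa2\|x^{k+1}-\hat x^k\|^2\le(1-\tau)Q(x^k)+\tau Q(x)+X.\tag{16}$$

*The tangent planes.* By (15), (C1), and $\|e\|\le M_g\|x^{k+1}-\hat x^k\|$, the left side of (16) is at least $\ell_{k+1}(y^{k+1})+\frac\rho{2\gamma}\|e\|^2$. By (15) and (6), we have $Q(x^k)\le\ell_k(y^{k+1})$ and $Q(x)\le\mathcal L(x,y^{k+1})$. The affine function $\ell_{k+1}-(1-\tau)\ell_k$ has slope $w$, so moving its argument from $y^{k+1}$ to $y$ gives

$$\ell_{k+1}(y)-(1-\tau)\ell_k(y)\le\tau\mathcal L(x,y^{k+1})+X+\langle w,y-y^{k+1}\rangle-\tfrac\rho{2\gamma}\|e\|^2.\tag{17}$$

*The inner product.* By (5), $y-y^{k+1}=(y-\tilde y^k)-\rho\Theta_{k+1}+\rho e$. The three parts satisfy

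$$\begin{aligned}
\langle w,y-\tilde y^k\rangle&\le\tfrac1{2\eta}\big(\|\tilde y^k-y\|^2-\|\tilde y^{k+1}-y\|^2\big)+\tfrac{(1-\gamma)\rho}2\|w\|^2,\\
-\rho\langle w,\Theta_{k+1}\rangle&=\tfrac\rho2\big((1-\tau)^2\|\Theta_k\|^2-\|\Theta_{k+1}\|^2\big)-\tfrac\rho2\|w\|^2,\\
\rho\langle w,e\rangle&\le\tfrac\rho{2\gamma}\|e\|^2+\tfrac{\gamma\rho}2\|w\|^2.
\end{aligned}$$

The first line expands $\|\tilde y^{k+1}-y\|^2\le\|\tilde y^k+\eta w-y\|^2$, which holds because $y\in\mathcal B_k$. The second expands $\|\Theta_{k+1}-w\|^2$. The third is Young's inequality.

Insert their sum into (17). The terms in $\|w\|^2$ and $\|e\|^2$ cancel. Using (C3) on the coefficient of $\|\Theta_k\|^2$ and multiplying by $\rho$, we obtain (9). □

### B.2 Proof of Theorem 1: The ergodic rate

Conditions (C2) and (C3) are clear, and (C1) follows from

$$L_g\|y^{k+1}\|\le\rho_kC.\tag{18}$$

We prove (18) by induction, in a form that also covers varying parameters with $\rho_k\ge\rho_0$ and $\omega_k\ge\omega_0$.

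Assume (18) for all indices $j<k$, and take $(x,y)=(x^\star,y^\star)$. Since $U_{j+1}\ge\mathcal P^\star\ge\mathcal L(x^\star,y^{j+1})$ and $\tau_j=1$, estimate (9) gives $V_k\le V_0$. As $\hat x^k=\tilde x^k$, it follows that

$$\|\hat x^k-x^\star\|\le\sqrt{\beta_0}R_\star,\qquad\|\tilde y^k-y^\star\|\le\sqrt{\eta_0}R_\star.$$

Assumption 1 gives $g(x^\star)\in\partial H^*(y^\star)$, that is, $y^\star=\operatorname{prox}_{\rho_kH^*}(y^\star+\rho_kg(x^\star))$. By nonexpansiveness,

$$\|y^{k+1}\|\le\|y^\star\|+(\sqrt{\eta_0}+\rho_k\sqrt{\beta_0}M_g)R_\star.$$

Together with (10) and $\rho_k\ge\rho_0$, this proves (18).

Now sum (9) for a general pair $(x,y)$ to get

$$\sum_{j<k}\rho_j\big[\mathcal L(x^{j+1},y)-\mathcal L(x,y^{j+1})\big]\le V_0.$$

By Jensen's inequality, the $\rho_j$-weighted averages satisfy (3) with $\varepsilon=\rho_0/(2\sum_{j<k}\rho_j)$. For constant $\rho_j$ this equals $\frac1{2k}$. □

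### B.3 Proof of Theorem 2: The semi-ergodic rate

We have $(1-\tau_k)\rho_k=\rho_0k=\rho_{k-1}$ for $k\ge1$, which gives (C3). Lemma 1(a) and (11) give (C1). Condition (C2) holds because $\omega_k=\rho_0\tau_k(L_f+2L_g\|y_\circ\|)+\text{const}$.

Hence (9) telescopes, and the concavity of $\mathcal L(x,\cdot)$ yields

$$\rho_{k-1}U_k+V_k\le V_0+\sum_{j<k}\tau_j\rho_j\,\mathcal L(x,y^{j+1})\le V_0+\rho_{k-1}\mathcal L(x,\bar y^k).\tag{19}$$

Now use $U_k\ge\mathcal L(x^k,y)$, $V_k\ge0$, and $V_0=\frac{\rho_0}2\mathcal R_0^2(x,y)$, and divide by $\rho_{k-1}=\rho_0k$. □

*Proof of Remark 2.* Take $y=y^0$ in (19). By (14), $V_k\ge\frac{1-\gamma}2\rho_{k-1}^2\|\Theta_k\|^2$, so

$$\ell_k(y^0)+\tfrac{(2-\gamma)\rho_0k}2\|\Theta_k\|^2\le\mathcal L(x,\bar y^k)+\tfrac{\|x^0-x\|^2}{2k\beta_0}.$$

By Young's inequality and (6), the left side is at least $\mathcal L(x^k,y)-\frac{\|y-y^0\|^2}{2k(2-\gamma)\rho_0}$ for every $y$. □

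### B.4 Proof of Theorem 3: The non-ergodic rate

Lemma 1(b) gives (C1), and (C2) holds as in Appendix B.3. We write the rest for $\rho_k=\rho_0\tau_k^{-q}$ with $q\in\{1,2\}$ and $c>q$. For $k\ge1$,

$$\frac{(1-\tau_k)\rho_k}{\rho_{k-1}}=\frac{k(k+c)^{q-1}}{(k+c-1)^q}\le1-\frac{c-q}{k+c-1}.\tag{20}$$

This is an equality for $q=1$. For $q=2$ it reads $k(k+c)\le(k+1)(k+c-1)$. In particular, (C3) holds.

Take $(x,y)=(x^\star,y^\star)$, noting that $y^\star\in\mathcal B_k$, and let $E_k:=\rho_{k-1}(U_k-\mathcal P^\star)$. Since $\ell_k(y^\star)\ge\mathcal P^\star$, we have $E_k\ge\frac12\rho_{k-1}^2\|\Theta_k\|^2$. From (9), (20), and $\mathcal L(x^\star,y^{k+1})\le\mathcal P^\star$,

$$E_1+V_1\le V_0,\qquad E_{k+1}+V_{k+1}\le E_k+V_k-\tfrac{c-q}{k+c-1}E_k.$$

Thus $E_k\le\rho_0R_\star^2/2$ and $\sum_kE_k/k<\infty$. Since $\sum_k1/(k\log k)$ diverges, $\liminf_kE_k\log k=0$.

Finally, the supremum of (6) over $\operatorname{dom}H^*$ gives $\mathcal P(x^k)\le\ell_k(y^\star)+(M_H+\|y^\star\|)\|\Theta_k\|$. Therefore

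$$0\le\rho_{k-1}\big[\mathcal P(x^k)-\mathcal P^\star\big]\le E_k+(M_H+\|y^\star\|)\sqrt{2E_k}.$$

As $\rho_{k-1}=\rho_0\big(\frac{k+c-1}c\big)^q$, both parts of (12) follow. □

## C Proofs for Section 4: Strongly Convex-Concave Case

### C.1 Proof of Lemma 3: One iteration of Algorithm 2

Use the notation of Appendix B.1, write $\alpha:=\alpha_k$, and let $\kappa:=(2-\Gamma)/\alpha$. Condition (C1′) is exactly (C1) with $\kappa$ in place of $1/\beta$. It therefore suffices to prove (16) for this $\kappa$.

We have $x^{k+1}=\operatorname{prox}_{\alpha Q}(\hat x^k)$ and $\tilde x^{k+1}=\operatorname{prox}_{(\beta/\tau)Q}(\tilde x^k)$. Let $u:=(1-\tau)x^k+\tau\tilde x^{k+1}$, so that $u-\hat x^k=\tau(\tilde x^{k+1}-\tilde x^k)$. Apply (1) to the first step at $u$ with $\mu=0$, and to the second at $x$ with $\mu=\mu_h$. By the convexity of $Q$ and (C2′),

$$\begin{aligned}
Q(x^{k+1})+\tfrac1{2\alpha}\|x^{k+1}-\hat x^k\|^2&\le(1-\tau)Q(x^k)+\tau Q(\tilde x^{k+1})+\tfrac1{2\alpha}\big(\|u-\hat x^k\|^2-\|u-x^{k+1}\|^2\big),\\
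\tau Q(\tilde x^{k+1})+\tfrac1{2\Gamma\alpha}\|u-\hat x^k\|^2&\le\tau Q(x)+X.
\end{aligned}$$

Add these and use Young's inequality in the form

$$(1-\Gamma)\|x^{k+1}-\hat x^k\|^2\le\|u-x^{k+1}\|^2+\tfrac{1-\Gamma}\Gamma\|u-\hat x^k\|^2.$$

The result is (16). □

### C.2 Proof of Theorem 4: The ergodic rate

Here $\rho_k$ increases, $\beta_k$ decreases, and $\rho_k\beta_k=\rho_0\beta_0$. Hence

$$\omega_{k+1}=\omega_k+\mu_h\rho_k,\qquad\beta_k/\alpha_k=\beta_kL_f+\rho_0\beta_0\hat M^2\le\Gamma,$$

which is (C2′). Condition (C3) is trivial, and (18) implies (C1′). The argument of Appendix B.2, with Lemma 3 in place of Lemma 2, thus gives (3) with $\varepsilon=\rho_0/(2\sum_{j<k}\rho_j)$. Finally,

$$\rho_{j+1}-\rho_j=\frac{\mu_h\rho_0\beta_0}{1+\sqrt{1+\mu_h\beta_j}}\ge\rho_0\big(\sqrt{1+\mu_h\beta_0}-1\big),$$

so $2\sum_{j<k}\rho_j\ge\rho_0(\sqrt{1+\mu_h\beta_0}-1)\,k(k-1)$. □

### C.3 Proofs of Theorems 5 and 6: The last-iterate rates

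Under (13), we have $\omega_k=\rho_0(L_f+\rho_k\hat M^2)/\Gamma$. Hence (C2′) is equivalent to

$$\rho_0\hat M^2\,\tau_k\big(\tau_{k+1}^{-2}-\tau_k^{-2}\big)\le\Gamma\mu_h.\tag{21}$$

*Theorem 5.* The recursion for $\tau_k$ gives $(1-\tau_k)\rho_k=\rho_{k-1}$ for $k\ge1$. This yields (C3), and also (C1′) by Lemma 1(a) and (13). Since $\tau_k$ decreases and $\sqrt{1-\tau_1}=\tau_1=\frac{\sqrt5-1}2$,

$$\tau_k\big(\tau_{k+1}^{-2}-\tau_k^{-2}\big)=\frac{\tau_k}{\tau_{k+1}}=\frac1{\sqrt{1-\tau_{k+1}}}\le\frac1{\tau_1},$$

so (21) holds. The weights $\tau_j\rho_j$, $j<k$, sum to $\rho_{k-1}$, and $\bar y^k$ is the corresponding average of the $y^{j+1}$. Thus (19) holds again and gives (3) with $\varepsilon=\tau_{k-1}^2/2$. Finally, $\tau_{k+1}^{-1}=\frac12+\sqrt{\frac14+\tau_k^{-2}}\ge\frac12+\tau_k^{-1}$, so $\tau_{k-1}\le\frac2{k+1}$.

*Theorem 6.* Lemma 1(b) and (13) give (C1′). Inequality (21) holds because

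$$\tau_k\big(\tau_{k+1}^{-2}-\tau_k^{-2}\big)=\frac{2(k+c)+1}{c(k+c)}\le\frac{2c+1}{c^2}.$$

Appendix B.4, from (20) onward, now applies with $q=2$. □
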